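\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\rate}{\mathrm{rate}_K}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hPi}{\widehat{\Pi}}

\begin{document}

\title{The minimax Brier cost of\\ distribution-free conditional calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Histogram binning has a distribution-free conditional calibration guarantee: with probability $1-\alpha$ over $n$ calibration points, each value that it predicts is within $\eps$ of the true label frequency \citep{GR21}. We determine the smallest worst-case increase in Brier score at which any method, possibly with randomized predictions, can offer this guarantee. Constants depend only on the number of classes $K$. Let $N=n\eps^2$, and suppose that $\alpha\le 0.1$, $\eps\le 1/(20K)$, and $N$ exceeds a constant multiple of $\log(1/\alpha)$. The answer is of order $\log(1/\alpha)/N$ for $K=2$ and $(\log(N/\alpha)/N)^{2/(K-1)}$ for $K\ge3$. Thus the logarithm produced by the union bound over bins can be removed for two classes, where histogram binning turns out to be suboptimal, and cannot be removed for three or more. One algorithm attains both rates without sample splitting. The lower bounds follow from a result for individual distributions. When the scores are already calibrated and bounded away from the boundary of the simplex, and $\eps$ is small, the optimal cost is governed by a quantization problem whose cell masses obey a Kraft-type inequality.
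\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A person who receives a probabilistic prediction needs that particular prediction to be reliable. A small average calibration error does not ensure this, since rarely issued predictions hardly affect the average. \citet{GR21} therefore asked for calibration at every predicted value, and proved that histogram binning delivers it without assumptions on the distribution. Predicting the overall label frequency also delivers it, while discarding everything the classifier has learnt. To say how far their guarantee can be improved, one must therefore ask how much accuracy it has to cost.

We consider $K\ge2$ classes and write $d=K-1$. Let $\Delta\subset\mathbb{R}^K$ be the probability simplex, with vertices $e_1,\dots,e_K$, and let $s(k)$ denote the $k$-th coordinate of $s$. The label $Y$ is a vertex. A fixed, previously trained classifier $g$ provides the score $S=g(X)\in\Delta$, and $P$ denotes the law of $(S,Y)$. A \emph{predictor} $h$ turns a score into a prediction $R=h(S,\zeta)\in\Delta$, where $\zeta$ is independent randomness that $h$ may ignore. A \emph{calibrator} $H$ maps i.i.d.\ data $(S_i,Y_i)_{i\in[n]}$ from $P$, together with a random seed, to a predictor. All maps are jointly measurable. Our lower bounds also cover calibrators that see the features, since one can take $X=S$.

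\begin{definition}[Conditional calibration]\label{def:cond}
A calibrator is $(\eps,\alpha)$-conditionally calibrated if, for every $P$, with probability at least $1-\alpha$ over the data and the seed, its output satisfies
\begin{equation}\label{eq:cond}
\norm{\E[Y\mid R]-R}_\infty\le\eps\quad\text{almost surely.}
\end{equation}
\end{definition}

In \eqref{eq:cond}, $h$ is held fixed and $(S,Y,\zeta)$ is a fresh draw. For $K=2$ this is Definition~2 of \citet{GR21}. For larger $K$ it is the corresponding form of canonical calibration \citep{V19}. The words `for every $P$' make the guarantee distribution-free (DF).

\begin{definition}[Brier cost]
The cost of $h$ under $P$ is
\[
\cost(h)=\E\norm{Y-R}_2^2-\E\norm{Y-S}_2^2 .
\]
\end{definition}

A cost bound that holds for every $P$ can be combined with any method for improving $g$ on separate data, such as scaling or isotonic regression. For lower bounds, we use scores that need no correction at all. Given a law $Q$ on $\Delta$, let $P_Q$ be the law with $S\sim Q$ and $\E[Y\mid S]=S$. Under $P_Q$,
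\begin{equation}\label{eq:calcost}
\cost(h)=\E\norm{R-S}_2^2 .
\end{equation}

\begin{example}[A rare group]\label{ex:rare}
Let $K=2$. Under $Q_\mu$, the coordinate $S(1)$ is uniform on $[3/5,4/5]$ with probability $\mu$, and uniform on $[1/5,2/5]$ otherwise. Let $\nu=\Pr(S(1)\ge3/5\mid R)$. If the rare group is never a majority among those who receive a prediction, that is, if $\nu\le1/2$ almost surely, then under $P_{Q_\mu}$,
\[
\cost(h)\ge 2\,\E\,\mathrm{Var}(S(1)\mid R)\ge\tfrac{2}{25}\,\E[\nu(1-\nu)]\ge\mu/25 .
\]
\end{example}

Throughout, $N=n\eps^2$. The constants $c_K,C_K>0$ depend only on $K$ and may change from one use to the next. Our minimax results assume
\begin{equation}\label{eq:standing}
0<\alpha\le 1/10,\qquad 0<\eps\le1,\qquad N\ge 36K\log(8K^2/\alpha).
\end{equation}
We show that under \eqref{eq:standing}, and for $\eps\le1/(20K)$, the best possible worst-case cost of conditional calibration is of order
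\begin{equation}\label{eq:rate}
\rate(N,\alpha)=
\begin{cases}
\dfrac{\log(1/\alpha)}{N} & \text{if }K=2,\\[2ex]
\left(\dfrac{\log(N/\alpha)}{N}\right)^{2/(K-1)} & \text{if }K\ge3.
\end{cases}
\end{equation}

\subsection{Prior work on calibration and accuracy}

Histogram binning is due to \citet{ZE01}, and \citet{GPR20} gave DF guarantees for a version that splits the sample. \citet{GR21} used the Markov property of order statistics to analyze the version that does not, which they call UMD. With $B$ bins of equal empirical mass and absolutely continuous binary scores, they obtain conditional calibration at
\begin{equation}\label{eq:GR}
\eps=\sqrt{\frac{\log(2B/\alpha)}{2(\lfloor n/B\rfloor-1)}} .
\end{equation}
They remove the continuity assumption by randomizing the predictor. Multiclass binning schemes appear in \citet{GR22}.

\citet{KLM19} bound the squared error lost by uniform-mass discretization by $O(1/B)$. \citet{SSH23} bound the sharpness risk of uniform-mass binning by $2/B$ when the regression function is monotone. With \eqref{eq:GR}, these discretization terms are of order $\log(N/\alpha)/N$. We know of no better bound for conditional calibration without smoothness assumptions, and of no lower bound on its cost.

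More is known for the expected calibration error (ECE). \citet{HTY26} show that, in online binary prediction, ECE $\eps$ and excess squared loss $\eps^2$ take $\Theta(\eps^{-3})$ rounds. \citet{CLNR26} prove sample complexity lower bounds for multicalibration, and \citet{RBRS26} give a DF bound on the ECE of isotonic regression. These errors weight each predicted value by its frequency, so they do not control \eqref{eq:cond}.

The principle that validity everywhere limits performance at a favorable distribution is familiar from confidence sets; see \citet{B20} for binary regression. The closest result of this kind is due to \citet[Theorem~2]{GW08}. They show that a simultaneous band for $J$ normal means has expected \emph{maximal} width of order at least $\sqrt{\log J}$ at every parameter. A bound on the worst cell does not suffice here. A calibrator can merge the cells that look suspicious, and can dilute any cell with mass from elsewhere.

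\subsection{Our contribution}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower} establish \eqref{eq:rate}. Equivalently, for $\alpha\le1/10$, $\eps\le1/(20K)$ and $\delta\le c_K$, the number of points needed for conditional calibration at worst-case cost $\delta$ is of order
\[
\frac{\log(1/\alpha)}{\eps^2\,\delta}\quad(K=2),
\qquad\qquad
\frac{\log(1/(\alpha\delta))}{\eps^2\,\delta^{(K-1)/2}}\quad(K\ge3).
\]
For two classes, the $\log B$ in \eqref{eq:GR} can thus be removed from the trade-off, and only constant factors can be gained after that. Three classes have the same polynomial rate as two, but require the logarithm.

For comparison, unbiased rounding to a grid of mesh $\eps$, followed by averaging the labels, gives expected ECE $O(\eps)$ and expected cost $O(\eps^2)$ from $\eps^{-(K+1)}$ points. At $\delta=\eps^2$ and fixed $\alpha$, conditional calibration needs a further factor $1/\eps$ for two classes, and only a further factor $\log(1/\eps)$ for three or more.

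The lower bounds come from Theorem~\ref{thm:instance}, which concerns one score distribution at a time. If cells have masses $\mu_b$, a union bound certifies them when
\[
\textstyle\sum_b \exp(-\text{const}\cdot N\mu_b)\le\alpha .
\]
We prove a converse for calibrated scores that stay away from the boundary of the simplex. From \emph{any} conditionally calibrated method, one can extract a fixed partition that obeys this inequality, with a different constant, and whose distortion is at most a constant times the cost of the method.

Several of our tools are standard. The algorithm uses a weighted union bound \citep{BEHW87}, recursive cuts at order statistics \citep{T47}, ordering along a space-filling curve \citep{PB89}, randomized rounding of forecasts \citep{KF04}, and shrinkage within a confidence box \citep{D95}. The lower bound uses a second-moment calculation for sparse mixtures \citep{I97}, randomly shifted dyadic cubes \citep{A98}, and a greedy choice of centers in the style of \citet{MP03}. Clustering with a common lower bound on the cell masses is studied by \citet{AFK06}.

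\textbf{Organization.} Section~\ref{sec:umd} shows that UMD misses the binary rate. Section~\ref{sec:upper} gives the algorithm that attains \eqref{eq:rate}, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in Appendix~\ref{app:proofs}.

\section{Uniform-mass binning is suboptimal for two classes}\label{sec:umd}

For $n\ge2B$, UMD cuts the values $S_i(1)$ at the order statistics of ranks $\lceil b(n+1)/B\rceil$, $b\in[B-1]$. In each bin it predicts the mean label of the points strictly inside. The logarithm in \eqref{eq:GR} is a property of this algorithm, and a better analysis cannot remove it.

\begin{proposition}\label{prop:umd}
Let $K=2$, $n\ge 2B$, $\alpha\le1/10$ and $\eps\le1/5$. Suppose UMD with $B$ bins satisfies Definition~\ref{def:cond} for all $P$ with absolutely continuous scores. Then
\[
\frac1B\ge\frac{\log(N/\alpha)}{353\,N}.
\]
Moreover, under $P_{Q_\mu}$ with $\mu=1/(16B)$, its cost is at least $1/(400B)$ with probability at least $3/4$.
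\end{proposition}

The cost in Proposition~\ref{prop:umd} is incurred in a single bin, the one that spans the gap between the two groups. UMD gives that bin the same failure probability $\alpha/B$ as all the others. This suggests giving more of the failure probability to wide bins, so that they can hold fewer points.

\section{Distribution-free analysis of width-adaptive binning}\label{sec:upper}

We begin with an informal calculation for two classes. A bin of mass $\mu_b$ and width $w_b$ should cost about $\mu_bw_b^2$. The widths sum to one, so we may give the bin failure probability $\alpha w_b$. This requires $\mu_b\approx\log(1/(\alpha w_b))/N$, and the total cost is about
\begin{equation}\label{eq:heur}
\frac1N\sum_b w_b^2\log\frac1{\alpha w_b}\;\le\;\frac{\log(1/\alpha)}{N}.
\end{equation}
The spare power of $w_b$ absorbs the logarithm. With three classes we order the scores along a space-filling curve, and a piece of the curve of length $w_b$ has squared diameter about $w_b$. The sum in \eqref{eq:heur} then becomes an entropy, and the logarithm remains.

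Three obstacles stand between this calculation and a proof. First, the widths depend on the data that are also used for estimation. We form bins by recursive median cuts, and decide on each cut before locating the median, so that the Markov property applies. Second, if the scores are miscalibrated, replacing them by one value per bin can cost $\mu_bw_b$ in place of $\mu_bw_b^2$. Unbiased random rounding removes this first-order term. Third, the noise in the label averages can exceed \eqref{eq:rate}. We therefore move each rounded score only as far as the data require.

\textbf{The curve.} There is a map from $[0,1]$ onto $[0,1]^d$ that is H\"older with exponent $1/d$ \citep{M80}. Composing it with a Lipschitz map from the cube onto $\Delta$, such as stick-breaking, gives a surjection $\psi:[0,1]\to\Delta$ with
\begin{equation}\label{eq:holder}
\norm{\psi(t)-\psi(t')}_\infty\le\Lambda|t-t'|^{1/d},
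\end{equation}
where $\Lambda$ depends only on $K$. For $K=2$ we take $\psi(t)=(t,1-t)$ and $\Lambda=1$. Let $\iota$ be a Borel right inverse of $\psi$, for instance $\iota(s)=\min\psi^{-1}(s)$.

Each point receives the \emph{key} $(\iota(S),\xi)$, where $\xi\sim\mathrm{Unif}[0,1]$ is independent and breaks ties. Keys are ordered lexicographically. A \emph{cell} is an interval of keys. If its endpoints have first coordinates $a\le a'$, its \emph{width} is $w=a'-a$. Its \emph{count} $m$ is the number of calibration keys strictly inside it. For $z\in\mathbb{R}^K$ and $\hPi\in\Delta$, let $\mathrm{proj}(z;\hPi)$ be the Euclidean projection of $z$ onto the convex set $\{r\in\Delta:\norm{r-\hPi}_\infty\le\eps/2\}$.

\begin{algorithm}[t]
\caption{Width-adaptive binning without sample splitting}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(S_i,Y_i)_{i\in[n]}$, $\eps$, $\alpha$
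\STATE Draw the keys. Start from one cell, with endpoints $(0,0)$ and $(1,1)$.
\WHILE{some cell has $w>0$ and $m\eps^2\ge36K\log\bigl(8K^2/(\alpha w)\bigr)$}
\STATE Cut that cell at the $\lceil m/2\rceil$-th smallest key inside it.
\ENDWHILE
\FOR{each final cell (`bin') $b$, with left coordinate $a_b$ and width $w_b$}
\STATE $s_b\gets\psi(a_b)$ and $\rho_b\gets\Lambda w_b^{1/d}$
\STATE Each point strictly inside $b$ independently draws a color $k\in[K]$. For score $s$, color $k$ has probability $\frac1K+\frac{s(k)-s_b(k)}{2K\rho_b}$, where $0/0=0$.
\FOR{$k\in[K]$}
\STATE $z_{b,k}\gets s_b+2\rho_b(Ke_k-\mathbf{1})$
\STATE $\hPi_{b,k}\gets$ mean label of the points of color $k$ in $b$ (or $s_b$ if there are none)
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the predictor that draws a key for the test score, finds its bin $b$, draws its color $k$, and returns $\mathrm{proj}(z_{b,k};\hPi_{b,k})$
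\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg:main}. By \eqref{eq:holder}, every score $s$ in bin $b$ has $\norm{s-s_b}_\infty\le\rho_b$. Hence the color probabilities are at least $1/(2K)$, and they sum to one.

\subsection{Key lemmas on the bins}

Given the bins, let $\mu_b$ be the probability that a test point falls in bin $b$. Let $\Pi_{b,k}$ be its expected label given that it has bin $b$ and color $k$. The first two lemmas hold for every $P$.

\begin{lemma}\label{lem:cover}
Under \eqref{eq:standing}, with probability at least $1-\alpha/2$, we have $\norm{\hPi_{b,k}-\Pi_{b,k}}_\infty\le\eps/2$ for all $b$ and $k$.
\end{lemma}

\begin{lemma}\label{lem:mass}
Under \eqref{eq:standing}, with probability at least $1-\alpha/2$, every bin with $w_b>0$ satisfies
\[
\mu_b\le\frac{144K}{N}\log\frac{16K^2}{\alpha w_b}.
\]
\end{lemma}

The third lemma is deterministic. It says that the projection step achieves calibration without increasing the Brier score.

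\begin{lemma}\label{lem:proj}
Let $W$ be a randomized function of $S$ with finitely many values. For each value $j$ of positive probability, fix $z_j\in\mathbb{R}^K$ and $\hPi_j\in\Delta$ with $\norm{\hPi_j-\E[Y\mid W=j]}_\infty\le\eps/2$. Then $R=\mathrm{proj}(z_W;\hPi_W)$ satisfies \eqref{eq:cond}, and $\E\norm{Y-R}_2^2\le\E\norm{Y-z_W}_2^2$.
\end{lemma}

\subsection{Main upper bound}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}. For every $P$, with probability at least $1-\alpha$, the randomized predictor returned by Algorithm~\ref{alg:main} satisfies both \eqref{eq:cond} and
\[
\cost(h)\le C_K\,\rate(N,\alpha).
\]
In particular, Algorithm~\ref{alg:main} is $(\eps,\alpha)$-conditionally calibrated.
\end{theorem}

The theorem assumes no continuity, monotonicity or smoothness. As in UMD, the only labels left unused are those of the cut points.

\section{Lower bounds for every calibrator}\label{sec:lower}

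A general calibrator need not have bins, so we first find a substitute for them. Fix a calibrator $H$ and a score law $Q$. For a predictor $h$, let $\nu_R$ be the conditional law of $S$ given $R$, when $S\sim Q$.

\begin{definition}[Visible set]
A predictor \emph{exposes} a Borel set $A\subseteq\Delta$ if $\nu_R(A)>1/2$ with positive probability. The set $A$ is \emph{visible} if, with data from $P_Q$, the output of $H$ exposes $A$ with probability at least $1/4$.
\end{definition}

Thus $A$ is exposed when some predictions go mostly to points of $A$. Visibility depends on $H$ and $Q$ but not on the data. We show that visible sets cannot be both numerous and light, and that a calibrator of low cost has a visible set near a typical score.

\subsection{Key lemmas on visible sets}

We call $Q$ \emph{$p$-interior} if $\min_k S(k)\ge p>0$ almost surely.

\begin{lemma}\label{lem:kraft}
There is a universal constant $C_0\ge1$ with the following property. Let $Q$ be $p$-interior, $\eps\le p/8$ and $\alpha\le1/10$, and let $H$ be $(\eps,\alpha)$-conditionally calibrated. Then any disjoint visible sets $A_1,\dots,A_J$ satisfy
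\[
\sum_{j=1}^J\exp\bigl(-C_0N\,Q(A_j)/p\bigr)\le\alpha .
\]
\end{lemma}

To obtain the dependence on $J$, we shift the label probabilities on about $J^{1/4}$ randomly chosen sets. If the sets are too light, the shifts cannot be detected, and some of the shifted sets will be exposed. Shifts on different sets could cancel within a prediction. A counting argument shows that this rarely saves the calibrator.

For $x\in\mathbb{R}^K$, define
\[
\rad(x)=\inf\bigl\{t\ge0:\ \{s\in\Delta:\norm{s-x}_\infty\le t\}\text{ contains a visible set}\bigr\}.
\]
This function is $1$-Lipschitz for $\norm{\cdot}_\infty$. It is at most $1$ on $\Delta$, because $\Delta$ itself is visible.

\begin{lemma}\label{lem:radius}
Let $H$ be any calibrator and $Q$ any law on $\Delta$. If $\Pr(\cost(h)\le\delta)\ge1/2$ under $P_Q$, then $\E\,\rad(S)^2\le2^{17}K\delta$.
\end{lemma}

The proof resamples the score from $\nu_R$. This step moves the score by about $\sqrt\delta$, yet it leaves any set that is not visible with probability at least $1/4$. We compare these two facts on a random partition into cubes that are slightly too small to be visible.

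\subsection{Main lower bounds}

For $\lambda>0$, define the constrained quantization error
\[
D_Q(\lambda,\alpha)=\inf\Bigl\{\sum_b\int_{V_b}\norm{s-z_b}_2^2\,dQ(s)\ :\ \sum_b e^{-\lambda Q(V_b)}\le\alpha\Bigr\}.
\]
The infimum is over finite Borel partitions $(V_b)$ of $\Delta$ and points $z_b\in\Delta$, with $\inf\emptyset=\infty$. The constraint has the form of Kraft's inequality, with the cell masses in the role of code lengths.

\begin{theorem}\label{thm:instance}
Let $\alpha\le1/10$ and $\eps\le1$, and let $Q$ be a law on $\Delta$.
\begin{enumerate}
\item[(a)] Suppose $Q$ is $p$-interior and $\eps\le p/8$. If an $(\eps,\alpha)$-conditionally calibrated $H$ has $\Pr(\cost(h)\le\delta)\ge1/2$ under $P_Q$, then
\[
\delta\ge 2^{-21}K^{-2}\,D_Q(C_0N/p,\alpha).
\]
\item[(b)] For every $\delta>D_Q(N/(6K),\alpha)$, some $(\eps,\alpha)$-conditionally calibrated $H$, which may depend on $Q$, has $\Pr(\cost(h)\le\delta)\ge1-\alpha$ under $P_Q$.
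\end{enumerate}
\end{theorem}

Part (b) is the usual union bound, and part (a) is its converse. The two agree up to constant factors in the cost and in the sample size. Part (a) applies even to a calibrator designed for $P_Q$, and to one that chooses its level sets after reading the labels. Bounding $D_Q$ for two choices of $Q$ shows that Theorem~\ref{thm:upper} is optimal.

\begin{corollary}\label{cor:lower}
Assume \eqref{eq:standing} and $\eps\le1/(20K)$. There is a law $Q$ with a density on $\Delta$ such that, under $P_Q$, every $(\eps,\alpha)$-conditionally calibrated $H$ has
\[
\cost(h)>c_K\,\rate(N,\alpha)
\]
with probability greater than $1/2$. For $K=2$, it is the law $Q_\mu$ of Example~\ref{ex:rare} with $\mu$ of order $\log(1/\alpha)/N$. For $K\ge3$, it is the uniform law on $\{s\in\Delta:\min_k s(k)\ge1/(2K)\}$, whatever the values of $n$, $\eps$ and $\alpha$.
\end{corollary}

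The computation for the uniform law is also valid when $K=2$, and gives a lower bound of order $(\log(N/\alpha)/N)^2$. So the logarithm is present for uniform binary scores too. It disappears from the minimax rate because a single rare group is more expensive.

\section{Conclusion}

We found the minimax Brier cost of DF conditional calibration, up to constants, for each fixed number of classes and small $\eps$. For two classes, letting the bin counts depend on the bin widths improves on histogram binning and keeps its economical use of the data. For three or more classes, no method avoids the logarithm of the union bound.

Our constants are large and their dependence on $K$ is not tight, so we make no claim about performance at small sample sizes. Algorithm~\ref{alg:main} randomizes its predictions, and we have not shown that deterministic predictors attain the same rates. It also remains open whether one calibrator can attain the bound of Theorem~\ref{thm:instance}(b), up to constants, for all $Q$ at once.

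\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:umd}}

Let $S(1)$ be uniform on $[0,1]$, and let the label be an independent fair coin. Then $\E[Y(1)\mid R]=1/2$. The first coordinates of the $B$ bin averages are independent, each of the form $\mathrm{Bin}(m,1/2)/m$ with $1\le m\le n/B$.

Put $q=1/2+2\eps$. We have $\Pr(\mathrm{Bin}(m,q)\ge mq)\ge1/4$. This is the theorem of \citet{GM14} when $q>1/m$, and is immediate when $m=1$. The likelihood ratio of $\mathrm{Bin}(m,q)$ to $\mathrm{Bin}(m,1/2)$ has second moment $(1+16\eps^2)^m$. By the Cauchy--Schwarz inequality,
\[
\Pr(\mathrm{Bin}(m,1/2)\ge mq)\ge\tfrac1{16}e^{-16m\eps^2}.
\]
By symmetry, each bin violates \eqref{eq:cond} with probability at least $\frac18e^{-16N/B}$. Therefore
\[
\tfrac B8\,e^{-16N/B}\le-\log(1-\alpha)\le\tfrac{10}{9}\alpha .
\]
Since $B/\alpha\ge10$, this gives $16N/B\ge\log(B/(9\alpha))\ge\log(B/\alpha)/22$. It follows that
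\[
\log(N/\alpha)=\log(N/B)+\log(B/\alpha)\le353\,N/B .
\]

Now consider $P_{Q_\mu}$ with $\mu=1/(16B)$. The top bin starts at the $k$-th largest score, where $k=\lfloor(n+1)/B\rfloor\ge n/(2B)$. Its mass is below $2\mu$ only if at least $k$ points fall in the upper tail of mass $2\mu$. By Markov's inequality, this has probability at most $2\mu n/k\le1/4$. Otherwise the top bin contains the rare group, and that group makes up at most half of it. Example~\ref{ex:rare} then gives $\cost(h)\ge\mu/25=1/(400B)$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Write $T=\iota(S)$, and map the key $(t,\xi)$ to $\Pr(T<t)+\xi\Pr(T=t)$. This map is nondecreasing. It sends the key of a random point to a uniform variable $U$, and almost surely it preserves the strict order of the sampled keys.

We use the Markov property of order statistics in the following form (\citealp[Chapter~2.4]{ABN08}; see also \citealp[Lemmas~1 and~2]{GR21}). Take i.i.d.\ points whose keys have no atoms, and condition on the $i$-th smallest key. The points below it and the points above it, each listed in random order, are then independent i.i.d.\ samples from the original law conditioned on the respective side. Labels are carried along with their keys.

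The decision to cut a cell depends only on its count and its endpoints. By induction over the cuts, conditionally on the tree of cells and all its endpoints, the $m_b$ points inside bin $b$ are i.i.d.\ from the law conditioned on that bin. We condition on this tree from now on.

The number $M$ of points of color $k$ in bin $b$ is binomial, with $m_b$ trials and success probability at least $1/(2K)$. Given $M$, their labels are i.i.d.\ with mean $\Pi_{b,k}$. We apply Hoeffding's inequality to each coordinate and use $1-e^{-\eps^2/2}\ge\eps^2/3$ to get
\begin{equation}\label{eq:subbin}
\Pr\bigl(\norm{\hPi_{b,k}-\Pi_{b,k}}_\infty>\eps/2\bigr)\le2K\,\E e^{-M\eps^2/2}\le2Ke^{-m_b\eps^2/(6K)} .
\end{equation}

For a cell $v$ that was cut, put $x_v=m_v\eps^2/(36K)$. The cutting rule says that $e^{-x_v}\le\alpha w_v/(8K^2)$. In particular $x_v\ge1$ and $m_v\ge6$, so both children have counts between $m_v/3$ and $m_v/2$. By \eqref{eq:standing} the root is cut, so every bin $b$ has a parent $v$. Summing \eqref{eq:subbin} over $k$, the failure probability of $b$ is at most
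\[
2K^2e^{-2x_v}\le\tfrac\alpha4\,w_ve^{-x_v}.
\]
Each $v$ has two children. If $a_v\le a_v'$ are the first coordinates of its endpoints, the total failure probability is therefore at most
\[
\frac\alpha2\sum_{v\text{ cut}}w_ve^{-x_v}=\frac\alpha2\int_0^1\sum_{v\text{ cut}:\ a_v<t<a_v'}e^{-x_v}\,dt .
\]
For each $t$, the cells in the inner sum are nested, and $x_v$ at least doubles from child to parent. The inner sum is thus at most $\sum_{i\ge0}e^{-2^i}<1$. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

We keep the variables $T$ and $U$ from the previous proof. For $j\ge1$, put
\[
M_j=\frac{36K}{\eps^2}\log\frac{8K^22^j}{\alpha}.
\]
For each $t=i2^{-j}$ with $0<i<2^j$, let $u_t=\Pr(T\le t)$. Consider the intervals $(u_t-2M_j/n,\,u_t)$ and $(u_t,\,u_t+2M_j/n)$, and keep those that lie in $[0,1]$. The number of $U_i$ in such an interval is binomial with mean $2M_j$. By the Chernoff bound, it is at most $M_j$ with probability at most $e^{-M_j/4}\le(\alpha2^{-j}/32)^2$. Since
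\[
\sum_{j\ge1}2^{j+1}(\alpha2^{-j}/32)^2\le\alpha/2,
\]
with probability at least $1-\alpha/2$ every such interval contains more than $M_j$ points, for every $j$. Assume this event.

Take a bin with $w_b>0$, and choose $j\ge1$ with $2^{-j}<w_b\le2^{1-j}$. The bin was not cut, so $m_b<M_j$. Some $t=i2^{-j}$ lies strictly between the first coordinates of its endpoints. On the $U$ scale, the bin is therefore an interval of length $\mu_b$ whose closure contains $u_t$. If $\mu_b>4M_j/n$, it would contain one of the two intervals above, which contradicts $m_b<M_j$. Hence $\mu_b\le4M_j/n$, and the claim follows from $2^j\le2/w_b$. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

Write $\Pi_j=\E[Y\mid W=j]$ and $r_j=\mathrm{proj}(z_j;\hPi_j)$. Both belong to the convex set onto which we project. Hence
\[
\norm{r_j-\Pi_j}_\infty\le\eps\qquad\text{and}\qquad\norm{r_j-\Pi_j}_2\le\norm{z_j-\Pi_j}_2 .
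\]
Since $R$ is a function of $W$, we have $\E[Y\mid R]-R=\E[\Pi_W-r_W\mid R]$. The first inequality thus gives \eqref{eq:cond}. The second gives the Brier bound, because every function $f$ satisfies
\[
\E\norm{Y-f(W)}_2^2=\E\norm{Y-\Pi_W}_2^2+\E\norm{\Pi_W-f(W)}_2^2 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

With probability at least $1-\alpha$, the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:mass} both hold. Fix such an outcome. Let $W=(b,k)$ be the bin and color of the test point, and let $Z=z_W$. Lemma~\ref{lem:proj} gives \eqref{eq:cond} and $\E\norm{Y-R}_2^2\le\E\norm{Y-Z}_2^2$.

The color probabilities were chosen so that
\[
\E[Z\mid S,Y,b]=s_b+2\rho_b\cdot\frac{S-s_b}{2\rho_b}=S .
\]
When $\rho_b=0$, we have $Z=s_b=S$ and the same identity holds. Also $\norm{Z-s_b}_2^2\le4K^2\rho_b^2$. Consequently
\[
\cost(h)\le\E\norm{Z-S}_2^2\le\E\norm{Z-s_b}_2^2\le4K^2\Lambda^2\sum_b\mu_bw_b^{2/d}.
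\]
Note that $\sum_b\mu_b=\sum_bw_b=1$.

Suppose $K=2$. The function $w\mapsto w\log(64/(\alpha w))$ is increasing on $(0,1]$. Lemma~\ref{lem:mass} therefore gives
\[
\sum_b\mu_bw_b^2\le\frac{288}{N}\sum_{b:\,w_b>0}w_b\cdot w_b\log\frac{64}{\alpha w_b}\le\frac{288}{N}\log\frac{64}{\alpha}.
\]

Suppose $K\ge3$. We apply Jensen's inequality, and then separate the bins with $w_b\le1/N$ from the others:
\[
\sum_b\mu_bw_b^{2/d}\le\Bigl(\sum_b\mu_bw_b\Bigr)^{2/d}\le\Bigl(\frac1N+\frac{144K}{N}\log\frac{16K^2N}{\alpha}\Bigr)^{2/d}.
\]
Under \eqref{eq:standing}, both bounds are at most $C_K\,\rate(N,\alpha)$. \qed

\subsection{Proof of Lemma~\ref{lem:kraft}}

Let $\mu=\max_jQ(A_j)$ and $\kappa=64N\mu/p$. It suffices to prove that, for a universal $c\in(0,1]$,
\begin{equation}\label{eq:kappa}
\kappa\ge c\log(J/\alpha).
\end{equation}
Indeed, order the sets by increasing mass and apply \eqref{eq:kappa} to the first $j$ of them. With $C_0=128/c$, this gives $\exp(-C_0NQ(A_j)/p)\le(\alpha/j)^2$, and these terms sum to at most $\alpha$.

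\textbf{Step 1: perturbed laws.} For $\theta\in\{-1,0,1\}^J$, let $P_\theta$ have $S\sim Q$ and
\[
\E_\theta[Y\mid S]=S+4\eps\,(e_1-e_2)\sum_j\theta_j\mathbf{1}\{S\in A_j\}.
\]
All class probabilities are at least $p/2$, and $P_0=P_Q$. Since the sets are disjoint, the likelihood ratio of the sample factorizes as $L_\theta=\prod_jL_{j,\theta_j}$. Here $L_{j,0}=1$, and $L_{j,\pm1}$ is the likelihood ratio when only $A_j$ is perturbed. For one observation and one perturbed set, the $\chi^2$-divergence in either direction is at most $\mu\cdot2(4\eps)^2/(p/2)=\kappa/n$. Hence
\begin{equation}\label{eq:moments}
\E_0\bigl[L_{j,\pm1}^{-1}\bigr]\le e^\kappa,
\qquad
\E_0[L_\theta L_{\theta'}]=\Bigl(1+\sum_j\theta_j\theta_j'\chi_j\Bigr)^n,
\end{equation}
where $\chi_j=16\eps^2\int_{A_j}\bigl(1/s(1)+1/s(2)\bigr)\,dQ(s)\le\kappa/n$.

\textbf{Step 2: two facts about a fixed predictor.} Fix $h$. The law of $(S,R)$ does not depend on $\theta$. The calibration error in the first coordinate is
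\[
\err_\theta(R):=\E_\theta[Y(1)\mid R]-R(1)=\err_0(R)+4\eps\sum_j\theta_j\nu_R(A_j).
\]
Call $\theta$ \emph{safe} if $|\err_\theta(R)|\le\eps$ almost surely. Call it \emph{violated} if $|\err_\theta(R)|>2\eps$ with positive probability. By Definition~\ref{def:cond}, when the data come from $P_\theta$, the vector $\theta$ is safe with probability at least $1-\alpha$.

\begin{enumerate}
\item[(i)] \emph{If $h$ exposes $A_j$ and $\theta_j=0$, then replacing $\theta_j$ by a suitable sign gives a violated vector.} For some $\sigma\in\{-1,1\}$, the event $\{\nu_R(A_j)>1/2,\ \sigma\,\err_\theta(R)\ge0\}$ has positive probability. Replace $\theta_j$ by $\sigma$.

\item[(ii)] \emph{If $\theta'$ is violated, there are at most three indices $j$ such that replacing $\theta'_j$ by $0$ gives a safe vector.} Almost surely on the event $\{|\err_{\theta'}(R)|>2\eps\}$, every such index has $\nu_R(A_j)>1/4$. The sets $A_j$ are disjoint, so there are at most three.
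\end{enumerate}

\textbf{Step 3: the dependence on $\alpha$.} Apply (i) with $\theta=0$ and $j=1$. Since $A_1$ is visible, there is a sign $\sigma$ such that $\theta=(\sigma,0,\dots,0)$ is unsafe with $P_0$-probability at least $1/8$. The same event has $P_\theta$-probability at most $\alpha\le1/10$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. By \eqref{eq:moments}, Jensen's inequality and data processing,
\[
\kappa\ge\E_0\log(1/L_\theta)\ge\mathrm{kl}(1/8,\alpha)\ge c_1\log(1/\alpha).
\]
A universal $c_1>0$ exists because $\mathrm{kl}(1/8,\alpha)/\log(1/\alpha)$ is positive and continuous on $(0,1/10]$, and tends to $1/8$ as $\alpha\to0$.

\textbf{Step 4: the dependence on $J$.} We show that $\kappa>(\log J)/16$ whenever $J$ exceeds a universal constant $J_0$. Suppose instead that $e^\kappa\le J^{1/16}$.

Put $\pi=J^{-3/4}$. Let $\omega$ be the prior under which the $\theta_j$ are independent, equal to $0$ with probability $1-\pi$ and to each sign with probability $\pi/2$. Write $\overline\E$ for expectation when $\theta\sim\omega$ and the data come from $P_\theta$. By \eqref{eq:moments},
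\[
\E_0\Bigl(\sum_\theta\omega(\theta)L_\theta\Bigr)^2\le\prod_j\bigl(1-\pi^2+\pi^2\cosh(n\chi_j)\bigr)\le\exp(J\pi^2e^\kappa)\le\exp(J^{-7/16}).
\]
The total variation distance between the laws of the data under the mixture and under $P_0$ is therefore at most $\tau_J:=(\exp(J^{-7/16})-1)^{1/2}$.

Call $j$ \emph{usable} if $h$ exposes $A_j$ and $\min(L_{j,1},L_{j,-1})\ge J^{-1/8}$. Let $F$ be the fraction of usable indices. It is a function of the data and the seed. By \eqref{eq:moments} and Markov's inequality, each likelihood ratio is below $J^{-1/8}$ with $P_0$-probability at most $J^{-1/16}$. Since all the sets are visible,
\begin{equation}\label{eq:Flower}
\overline\E F\ge\E_0F-\tau_J\ge\tfrac14-2J^{-1/16}-\tau_J .
\end{equation}

For an upper bound, fix the data and the seed, and put $\Omega(\theta)=\omega(\theta)L_\theta$. Let $\mathcal{P}$ be the set of pairs $(\theta,j)$ such that $\theta$ is safe, $\theta_j=0$ and $j$ is usable. Fact (i) assigns to each pair a violated vector $\theta'$ that differs from $\theta$ only in coordinate $j$. It satisfies
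\[
\Omega(\theta')=\frac{\pi/2}{1-\pi}\,L_{j,\theta'_j}\,\Omega(\theta)\ge\tfrac12J^{-7/8}\,\Omega(\theta).
\]
By (ii), each $\theta'$ is assigned to at most three pairs. Hence
\[
\sum_{(\theta,j)\in\mathcal{P}}\Omega(\theta)\le6J^{7/8}\sum_{\theta'}\Omega(\theta').
\]
Taking $\E_0$ of both sides gives $\overline\E\,\#\{j:(\theta,j)\in\mathcal{P}\}\le6J^{7/8}$. A usable index $j$ is missing from this count only if $\theta$ is unsafe or $\theta_j\neq0$. Therefore
\[
\overline\E F\le6J^{-1/8}+\alpha+J^{-3/4}.
\]
Since $\alpha\le1/10$, this contradicts \eqref{eq:Flower} for all $J$ above a universal $J_0$.

Steps 3 and 4 give \eqref{eq:kappa} when $J>J_0$. When $J\le J_0$, Step 3 alone gives it, because then $\log(J/\alpha)\le(1+\log J_0)\log(1/\alpha)$. \qed

\subsection{Proof of Lemma~\ref{lem:radius}}

\textbf{Step 1: resampling the score.} Draw $h$ from its law under $P_Q$, conditioned on $\cost(h)\le\delta$. Draw $(S,R)$, and then draw $S'\sim\nu_R$ independently of $S$ given $(h,R)$. By \eqref{eq:calcost},
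\begin{equation}\label{eq:move}
\E\norm{S-S'}_2^2=2\,\E\norm{S-\E[S\mid h,R]}_2^2\le2\,\E\norm{S-R}_2^2\le2\delta .
\end{equation}
Suppose $A$ is not visible. We conditioned on an event of probability at least $1/2$, so $h$ exposes $A$ with conditional probability at most $1/2$. Whenever $h$ does not expose $A$,
\[
\Pr(S\in A,\ S'\notin A\mid h)=\E\bigl[\nu_R(A)(1-\nu_R(A))\mid h\bigr]\ge Q(A)/2 .
\]
Hence
\begin{equation}\label{eq:escape}
\Pr(S\in A,\ S'\notin A)\ge Q(A)/4\qquad\text{for every $A$ that is not visible.}
\end{equation}

\textbf{Step 2: a partition into small cubes.} Fix a shift $u\in[0,1)^K$. Consider the dyadic cubes $u+2^{-i}(y+[0,1)^K)$, for integers $i\ge0$ and $y\in\mathbb{Z}^K$. Call a cube $\Gamma$ of side $\ell_\Gamma$ \emph{small} if $\rad>\ell_\Gamma$ everywhere on $\Gamma$. By the definition of $\rad$, the set $\Gamma\cap\Delta$ is then not visible.

For $s\in\Delta$ with $\rad(s)>0$, let $\ell(s)$ be the power of two in $[\rad(s)/4,\rad(s)/2)$. Since $\rad$ is $1$-Lipschitz, the cube of side $\ell(s)$ that contains $s$ is small. The maximal small cubes are disjoint, and they therefore cover $\{s\in\Delta:\rad(s)>0\}$. The one that contains $s$ satisfies
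\[
\rad(s)/4\le\ell(s)\le\ell_\Gamma<\rad(s).
\]
Let $E_u$ be the event that $\rad(S)>0$ and that $S$ and $S'$ lie in different cubes of side $\ell(S)$. Summing over the maximal small cubes and using \eqref{eq:escape},
\[
\E\,\rad(S)^2\le16\sum_\Gamma\ell_\Gamma^2\,Q(\Gamma)\le64\sum_\Gamma\ell_\Gamma^2\Pr(S\in\Gamma,\ S'\notin\Gamma)\le64\,\E\bigl[\rad(S)^2\mathbf{1}_{E_u}\bigr].
\]

\textbf{Step 3: averaging over the shift.} For uniform $u$, a grid of side $\ell=2^{-i}$ separates $s$ from $s'$ with probability at most $\norm{s-s'}_1/\ell$. We average the last display over $u$, and use $\ell(S)\ge\rad(S)/4$, the Cauchy--Schwarz inequality and \eqref{eq:move}:
\[
\E\,\rad(S)^2\le256\,\E\bigl[\rad(S)\,\norm{S-S'}_1\bigr]\le256\sqrt{\E\,\rad(S)^2}\,\sqrt{2K\delta}.
\]
The left side is finite, so it is at most $2^{17}K\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

\textbf{Part (a).} Fix $\tau>0$ and put $t(s)=\rad(s)+\tau$. For each $s\in\Delta$, the closed $\norm{\cdot}_\infty$-ball of radius $t(s)$ around $s$ contains a visible set.

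We choose centers greedily. Let $z_b$ minimize the continuous function $t$ over the compact set
\[
\{s\in\Delta:\ \norm{s-z_{b'}}_\infty\ge3t(s)\text{ for all }b'<b\},
\]
and stop when this set is empty. The process stops, because the centers are $3\tau$-separated. The sets decrease with $b$, so $t(z_b)$ is nondecreasing. Thus any two centers satisfy
\begin{equation}\label{eq:sep}
\norm{z_b-z_{b'}}_\infty\ge3\max\{t(z_b),t(z_{b'})\}.
\end{equation}
When the process stops, every $s\in\Delta$ is within $3t(s)$ of some center.

Let $V_b$ be the set of points of $\Delta$ whose nearest center in $\norm{\cdot}_\infty$ is $z_b$, with ties going to the smaller index. By \eqref{eq:sep}, $V_b$ contains every point of $\Delta$ within $t(z_b)$ of $z_b$. So each $V_b$ contains a visible set, and these sets are disjoint. Lemma~\ref{lem:kraft} gives $\sum_b\exp(-C_0NQ(V_b)/p)\le\alpha$. The partition is therefore feasible, and
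\[
D_Q(C_0N/p,\alpha)\le9K\,\E(\rad(S)+\tau)^2 .
\]
We let $\tau\to0$ and apply Lemma~\ref{lem:radius}, which gives $D_Q(C_0N/p,\alpha)\le9\cdot2^{17}K^2\delta\le2^{21}K^2\delta$.

\textbf{Part (b).} Take a partition $(V_b)$ and points $(z_b)$ with distortion at most $\delta$ and
\begin{equation}\label{eq:feasible}
\sum_be^{-NQ(V_b)/(6K)}\le\alpha .
\end{equation}
Let $n_b$ be the number of calibration scores in $V_b$, and put $\Sigma=2K\sum_be^{-n_b\eps^2/2}$. If $\Sigma\le\alpha/2$, predict $\mathrm{proj}(z_b;\hPi_b)$ on $V_b$, where $\hPi_b$ is the mean label there. Otherwise, predict the mean of all labels.

Consider any $P$. Given the counts, Hoeffding's inequality shows that the probability that some $\hPi_b$ is off by more than $\eps/2$ in some coordinate is at most $\Sigma$. By Lemma~\ref{lem:proj}, the probability of using the first rule and violating \eqref{eq:cond} is thus at most $\alpha/2$. Inequality \eqref{eq:feasible} implies $e^{-N/(6K)}\le\alpha$. So the mean of all labels is off by more than $\eps$ with probability at most $2Ke^{-2N}\le2K\alpha^{12K}\le\alpha/2$. The calibrator is therefore $(\eps,\alpha)$-conditionally calibrated.

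Under $P_Q$, inequality \eqref{eq:feasible} gives
\[
\E\Sigma\le2K\sum_be^{-NQ(V_b)/3}\le2K\alpha^{2K}\le\alpha^2/4 .
\]
Hence $\Pr(\Sigma>\alpha/2)\le\alpha/2$. With probability at least $1-\alpha$, the first rule is used and every $\hPi_b$ is accurate to within $\eps/2$. Lemma~\ref{lem:proj} and \eqref{eq:calcost} then bound the cost by the distortion, which is at most $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

By Theorem~\ref{thm:instance}(a), it suffices to show that $D_Q(\lambda,\alpha)\ge c_K\,\rate(N,\alpha)$ for $\lambda=C_0N/p$. In both cases below, $\eps\le1/(20K)$ implies $\eps\le p/8$.

\textbf{Two classes.} Take $p=1/5$ and $Q=Q_\mu$, with $\mu=\log(1/\alpha)/(2\lambda)$. By \eqref{eq:standing}, $\mu\le1/2$. In a feasible partition, each cell has $e^{-\lambda Q(V_b)}\le\alpha$, so its mass is at least $2\mu$. The rare group is then at most half of every cell. Example~\ref{ex:rare}, applied to the predictor that equals $z_b$ on $V_b$, shows that the distortion is at least
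\[
\frac{\mu}{25}=\frac{\log(1/\alpha)}{250\,C_0N}.
\]

\textbf{Three or more classes.} Take $p=1/(2K)$, and let $Q$ be uniform on $\{s\in\Delta:\min_ks(k)\ge p\}$. A Euclidean ball of radius $t$ has mass at most $C_Kt^d$. So at least half the mass of $V_b$ lies at distance at least $c_KQ(V_b)^{1/d}$ from $z_b$, and the distortion is at least $c_K\sum_bQ(V_b)^{1+2/d}$.

Put $\mu=\log(\lambda/\alpha)/(2\lambda)$. A feasible partition has at most $\alpha e^{\lambda\mu}=\sqrt{\alpha\lambda}$ cells of mass at most $\mu$. Their total mass is at most
\[
\frac{\log(\lambda/\alpha)}{2\sqrt{\lambda/\alpha}}\le\frac12 .
\]
The other cells thus carry at least half the mass, and the distortion is at least $c_K\mu^{2/d}$. Finally, $\mu\ge\log(N/\alpha)/(4KC_0N)$. \qed

\end{document}
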